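# Channel uncertainty can force entangled codewords: limits of wiretap coding for compound quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret message transmission over a finite compound quantum channel whose environment is the wiretapper. The sender has no channel state information, and her codewords must be separable across a fixed partition of the channel uses into blocks of size at most $k$. For every $k$ we construct pairs of channels, with input dimension $d\to\infty$, on which such codes have secrecy capacity exactly zero, although the secrecy and entanglement generating capacities are $(q-o(1))\log d$. Here $q$ is any positive number below an explicit constant $q_k\ge 1/(2ek+1)$. Conversely, suppose that $d\to\infty$ and that the output dimension satisfies $\log\log d_B=o(\log d)$. Then such codes achieve a rate of order $\log d$ whenever the one-letter compound coherent information is at least $(5/k)\log d$, and for $k=1$ the exact threshold is $\frac13\log d$. As an application, the wiretap bound of Boche, Cai, Cai and Deppe on the entanglement generating capacity converges to the capacity along growing blocks, but for every fixed block size it can vanish while the capacity is large.

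## I. Introduction

We ask how much entanglement a sender must put into her codewords merely because she does not know the channel. A compound channel is a family of channels, one of which governs all transmissions. If every member comes with an eavesdropper, the family is a compound wiretap channel. The classical model was studied in [17] and [4]. Without channel state information (CSI), one code must be reliable and secret for every member.

Consider first a single quantum channel whose environment is the wiretapper. Its coherent information is an achievable secrecy rate, and mixtures of product states suffice as codewords [6, 8]. Devetak [8] turned these codes into entanglement generating codes by replacing mixtures with superpositions.

Boche, Cai, Cai and Deppe [5] extended this construction to compound channels. For an orthonormal input ensemble they obtained the rate
$$\min_t\chi(U;B_t)-\max_t\chi(U;E_t), \tag{1}$$
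where $B_t$ and $E_t$ are the outputs of the receiver and the environment in state $t$. Recent universal wiretap codes have rates of the same form [23]. The capacity formula of Bjelaković, Boche and Nötzel [3], proved by another method, contains the larger quantity $\min_t[\chi(U;B_t)-\chi(U;E_t)]$. Section VII of [5] leaves open whether the approach through the Stinespring dilation can reach the capacity.

There are two natural ways to improve (1). One can use a better wiretap code, with auxiliary variables and classical correlations over many uses. One can also treat $k$ uses as a single letter. We cover both by studying $C_k$, the secrecy capacity of codes that are separable across blocks of at most $k$ uses. Let $d$ be the input dimension and $Q_1$ the one-letter compound coherent information. Our results are the following.

* For every $k$ and $q<q_k$, and suitable large $d$, two channel states suffice to make $C_k=0$ while $Q_1$ and both capacities equal $(q-o(1))\log d$. Here $q_1=1/3$ and $q_k\ge1/(2ek+1)$. With CSI, product states achieve the same rate.
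* With two degradable members one can have $C_k\le1$ while both capacities equal $q_k\log d$.
* These examples are optimal for $k=1$, and optimal up to a universal factor for every $k$. This holds as $d\to\infty$, provided the output dimension satisfies $\log\log d_B=o(\log d)$.
* The regularization of (1) equals the entanglement generating capacity. No fixed block size achieves this on all channels.

For single channels, entangled inputs are known to help through superadditivity [16, 20], and unboundedly many letters can be needed in the capacity formulas [7, 10, 2]. Our effect is different, since $Q_1$ is essentially the capacity in our examples, and a single channel always has $C_1\ge Q_1$. The statement $C_k=0$ also says more than the vanishing of a $k$-letter formula. Classical inputs already give nonadditive private information [21], and separable codewords can superactivate the private capacity [9].

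Several ingredients have precedents. Randomly rotated channels with small Holevo quantity were paired with erasure channels in [16, 20], and channels that nearly forget their input are studied in [12]. Comparisons of receiver and environment that hold with an arbitrary reference system prove zero private capacity in [24, 13]. We use a weaker comparison, based on the Schwarz inequality argument for data processing [22, 15]. It survives tensor products on separable inputs, but not on entangled ones. Our lower bounds use Gaussian ensembles as in [11], with an entropy estimate of the type found in [18, 1].

Section II contains the definitions, and Section III states the known results that we use. Section IV constructs the examples, and Section V proves the lower bounds. Section VI treats entanglement generation, and Section VII lists what remains open.

## II. Preliminaries

Logarithms are to base 2. We write $S$ and $H$ for the von Neumann and Shannon entropies, $D(\cdot\|\cdot)$ for relative entropy, and $x^+=\max(x,0)$. The adjoint of an operator is $K^*$, and the dual of a map is $\Lambda^\dagger$.

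A compound channel is a finite family $\mathcal N=(N_t)_{t\in\theta}$ of quantum channels. They have a common input space $A$ of dimension $d\ge2$ and a common output space of dimension $d_B$. Let $W_t$ be a Stinespring isometry of $N_t$, and let $N_t^c$ be the complementary channel. We put
$$I_c(\rho,N)=S(N(\rho))-S(N^c(\rho)),\qquad Q_1(\mathcal N)=\max_\rho\min_t I_c(\rho,N_t).$$
Pure inputs show that $Q_1\ge0$.

For an ensemble $\{p(u),\omega_u\}$ on $A^{\otimes n}$, let $\chi(U;B_t^n)$ and $\chi(U;E_t^n)$ be its Holevo quantities after $N_t^{\otimes n}$ and $(N_t^c)^{\otimes n}$. If the $\omega_u$ are pure with average $\rho$, then
$$\chi(U;B^n_t)-\chi(U;E^n_t)=I_c(\rho,N_t^{\otimes n}). \tag{2}$$

The flagged mixture $\bigoplus_i p_i\Lambda_i$ applies $\Lambda_i$ with probability $p_i$ and announces $i$. Its complement is $\bigoplus_i p_i\Lambda_i^c$, and its coherent information is $\sum_i p_iI_c(\rho,\Lambda_i)$.

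A code consists of states $\omega_1,\dots,\omega_J$ on $A^{\otimes n}$ and a decoding measurement, none of which depend on $t$. As in [5], a secrecy rate is achievable if the largest error probability and $\max_t\chi(U;E_t^n)$ both tend to zero, where $U$ is uniform on the messages. The secrecy capacity is $C_S$, and the entanglement generating capacity without CSI is $Q$.

A family of states on $A^{\otimes n}$ is a **$k$-block family** if there is one partition of the $n$ uses into blocks of size at most $k$ such that every state is a mixture of products over these blocks. The secrecy capacity of codes whose states form a $k$-block family is $C_k$. The mixing distributions and the decoder are unrestricted. Thus $C_1$ is the capacity with fully separable codewords, and $C_1\le C_2\le\dots\le C_S$.

## III. Known Results on Compound Channels

We use three published results.

**Fact 1** ([5, Theorem 2], applied to the classical input $u$). For every finite ensemble $\{p(u),\omega_u\}$ on $A^{\otimes n}$, the secrecy rate
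$$\tfrac1n\Big[\min_t\chi(U;B_t^n)-\max_t\chi(U;E_t^n)\Big]$$
is achievable with mixtures of tensor products of the $\omega_u$. If the $\omega_u$ form a $k$-block family, this rate is therefore at most $C_k$.

**Fact 2** ([3]). With $\mathcal N^{\otimes n}=(N_t^{\otimes n})_{t\in\theta}$,
$$Q=\lim_{n\to\infty}\tfrac1nQ_1(\mathcal N^{\otimes n})=\sup_n\tfrac1nQ_1(\mathcal N^{\otimes n}).$$

**Fact 3** ([19]). The private and quantum capacities of a degradable channel $N$ both equal $\max_\rho I_c(\rho,N)$.

## IV. Compound Channels That Require Entangled Codewords

In this section we construct the examples. Put $\gamma_k=(1-1/k)^{k-1}$, with $\gamma_1=1$, and
$$q_k=\frac{\gamma_k}{2k+\gamma_k}.$$
Then $q_1=1/3$. Since $\gamma_k\ge1/e$, we have $q_k\ge1/(2ek+1)$.

**Theorem 1.** Let $k\ge1$ and $d=4^m$. Each compound channel below has two states and satisfies $\log d_B=O(m^2)$.

(a) Let $0<q<q_k$. There is a constant $c=c(k,q)$ such that, for all sufficiently large $m$, some compound channel has the following two properties.

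* Each of $Q_1$, $Q$ and $C_S$ lies between $q\log d-k\log\log d-c$ and $q\log d$.
* For every $n$, every ensemble on a $k$-block family satisfies
$$\chi(U;B_1^n)\le\chi(U;E_2^n). \tag{3}$$
In particular, $C_k=0$.

(b) Let $0<q\le q_k$ and $m\ge1$. Some pair of degradable channels has $Q_1=Q=C_S=q\log d$ and $C_k\le1$.

(c) Let $1/3\le q\le1$ and $m\ge1$. Some pair of degradable channels has $Q_1=Q=C_S=q\log d$ and $C_1\le\frac{3q-1}{2}\log d+1$.

*Proof.*

*1) A comparison of channels on separable inputs*

For channels $\mathcal E$ and $\mathcal B$ with the same input, write $\mathcal E\succeq\mathcal B$ if there is a linear map $\mathcal L$, from operators on the output of $\mathcal B$ to operators on the output of $\mathcal E$, such that for all $K$
$$\mathcal L(K^*)=\mathcal L(K)^*,\qquad \mathcal E^\dagger(\mathcal L(K))=\mathcal B^\dagger(K),\qquad \mathcal E^\dagger\big(\mathcal L(K)^*\mathcal L(K)\big)\le\mathcal B^\dagger(K^*K). \tag{4}$$
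The map $\mathcal L$ need not be positive.

The relation is reflexive. If $\mathcal E_i\succeq\mathcal B_i$ for all $i$, then $\bigoplus p_i\mathcal E_i\succeq\bigoplus p_i\mathcal B_i$. To see this, apply $\mathcal L_i$ to the diagonal block $K_{ii}$ and use $K_{ii}^*K_{ii}\le(K^*K)_{ii}$.

**Lemma 1.** Let $\mathcal E_i\succeq\mathcal B_i$ have input $A_i$, for $i=1,\dots,r$. For every ensemble of fully separable states on $A_1\otimes\dots\otimes A_r$, the Holevo quantity after $\mathcal B=\bigotimes\mathcal B_i$ is at most the one after $\mathcal E=\bigotimes\mathcal E_i$.

*Proof of Lemma 1.* Put $\mathcal L=\bigotimes\mathcal L_i$. The first two conditions in (4) pass to tensor products. For a state $\psi_i$ on $A_i$, consider the sesquilinear forms
$$\beta_i(K,K')=\operatorname{tr}\mathcal B_i(\psi_i)K^*K',\qquad \eta_i(K,K')=\operatorname{tr}\mathcal E_i(\psi_i)\mathcal L_i(K)^*\mathcal L_i(K').$$
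By (4) we have $0\le\eta_i\le\beta_i$, and hence $\bigotimes\eta_i\le\bigotimes\beta_i$. This says that
$$\operatorname{tr}\mathcal E(\omega)\mathcal L(K)^*\mathcal L(K)\le\operatorname{tr}\mathcal B(\omega)K^*K \tag{5}$$
for every $K$ and every product state $\omega$. Both sides are linear in $\omega$, so (5) holds for all separable $\omega$. Replacing $K$ by $K^*$ gives the same inequality with the factors in the opposite order.

For states $\rho,\tau$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\tau$ and for $s>0$, put
$$f_s(\rho,\tau)=\sup_K\big[2\operatorname{Re}\operatorname{tr}\rho K-s\operatorname{tr}\rho K^*K-\operatorname{tr}\tau KK^*\big].$$
Let $\rho_i,|e_i\rangle$ and $\tau_j,|e'_j\rangle$ be the eigenvalues and eigenvectors. Maximizing separately over each entry $\langle e'_j|K|e_i\rangle$ gives
$$f_s(\rho,\tau)=\sum_{i:\rho_i>0}\sum_j\frac{\rho_i|\langle e_i|e'_j\rangle|^2}{s+\tau_j/\rho_i}.$$
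Integration yields a form of the variational expression of [15]:
$$(\ln2)\,D(\rho\|\tau)=\int_0^\infty\Big(f_s(\rho,\tau)-\frac1{1+s}\Big)ds .$$

Let $\omega_u$ be a state of the ensemble and $\bar\omega$ its average. Both are separable. By (4) and (5), substituting $\mathcal L(K)$ for $K$ shows that
$$f_s(\mathcal B(\omega_u),\mathcal B(\bar\omega))\le f_s(\mathcal E(\omega_u),\mathcal E(\bar\omega)).$$
Integrate over $s$ and average over $u$. ∎

*2) The channels*

Let $A$ consist of $2m$ qubits. Let $\mathrm{Cl}$ be their Clifford group modulo phases, so that $\log|\mathrm{Cl}|=O(m^2)$. For $0\le j\le m$ define
$$G_j(X)=\frac1{|\mathrm{Cl}|}\sum_{g\in\mathrm{Cl}}|g\rangle\langle g|\otimes\operatorname{tr}_{\text{last }m+j\text{ qubits}}(gXg^*).$$
Let $\sigma$ be the maximally mixed state on the output of $G_j$. For $0\le\delta<1$ put
$$G=G_0,\qquad F(X)=(1-\delta)G_j(X)+\delta\operatorname{tr}(X)\,\sigma,\qquad O(X)=\operatorname{tr}X .$$

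The channel $F$ is a post-processing of $G$. The identity and $O$ are complementary to each other. The channel $G$ equals its own complement up to a relabeling of $g$, because the swap of the two halves belongs to $\mathrm{Cl}$.

With $a=(1-q)/(2k)$ and $b=(1-q)(1-1/k)$, define
$$N_1=q\,\mathrm{id}\oplus(1-q)F,\qquad N_2=(a+q)\,\mathrm{id}\oplus a\,O\oplus b\,G,$$
embedded in a common output space. Then
$$N_2^c=a\,\mathrm{id}\oplus(a+q)\,O\oplus b\,G.$$
So $N_2$ is degradable and $I_c(\rho,N_2)=qS(\rho)$. By Fact 3, both $Q$ and $C_S$ are at most $q\log d$. Both are at least $Q_1$, by Fact 2 and by Theorem 2(b) below, whose proof does not use this section.

*3) The channel $F$ is dominated by an erasure channel*

**Lemma 2.** Let $n_l$ be the output dimension of $F^{\otimes l}$. If $\|X\|_1\le1$, then
$$n_l\,\big\|F^{\otimes l}(X)-\operatorname{tr}(X)\,\sigma^{\otimes l}\big\|_2^2\le(1+4^{-j})^l-1 .$$

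*Proof of Lemma 2.* Expand $X=d^{-l}\sum_Px_PP$ in Pauli operators. Let $\Gamma(P)\subseteq\{1,\dots,l\}$ be the set of uses on which $P$ is not the identity.

Clifford conjugation maps distinct Pauli operators to distinct ones, up to sign. On each use in $\Gamma(P)$, the image is uniform among the nonidentity Pauli operators. It survives the partial trace with probability
$$\lambda=\frac{4^{m-j}-1}{d^2-1}\le\frac{4^{-j}}d.$$
The noise multiplies the coefficient of $P$ by $(1-\delta)^{|\Gamma(P)|}$. By orthogonality, the left side in the lemma is therefore at most $\sum_{P\ne\mathbb 1}\lambda^{|\Gamma(P)|}|x_P|^2$.

Let $X_\Gamma$ be the partial trace of $X$ onto the uses in $\Gamma$. Then
$$\sum_{P:\,\Gamma(P)\subseteq\Gamma}|x_P|^2=d^{|\Gamma|}\|X_\Gamma\|_2^2\le d^{|\Gamma|}.$$
The sum is thus at most $\sum_{\Gamma\ne\emptyset}(\lambda d)^{|\Gamma|}\le(1+4^{-j})^l-1$. ∎

**Lemma 3.** If $0<\epsilon\le1$ and $(1+4^{-j})^l-1\le\epsilon\delta^l$, then $\epsilon\,\mathrm{id}\oplus(1-\epsilon)O\succeq F^{\otimes l}$.

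*Proof of Lemma 3.* Put $\mathcal B=F^{\otimes l}$. Write $K=\kappa\mathbb 1+K_0$ with $\operatorname{tr}K_0=0$, and let $Y=\mathcal B^\dagger(K_0)$.

Apply Lemma 2 to $X=|\psi\rangle\langle\phi|$ for unit vectors $\psi,\phi$. The Cauchy–Schwarz inequality then gives $\|Y\|_\infty^2\le\epsilon\delta^l\|K_0\|_2^2/n_l$.

The map $\mathcal B-\delta^l\sigma^{\otimes l}\operatorname{tr}$ is completely positive, so $\mathcal B^\dagger(K_0^*K_0)\ge\delta^l(\|K_0\|_2^2/n_l)\mathbb 1$. Together these give
$$\epsilon^{-1}Y^*Y\le\mathcal B^\dagger(K_0^*K_0). \tag{6}$$

Define $\mathcal L(K)=(\kappa\mathbb 1+\epsilon^{-1}Y)\oplus\kappa$. The first two conditions in (4) are immediate. The two sides of the third condition equal $|\kappa|^2\mathbb 1+\bar\kappa Y+\kappa Y^*$ plus the left and the right side of (6), respectively. ∎

*4) Proof of (a)*

Consider a block of $l\le k$ uses. For $\Gamma\subseteq\{1,\dots,l\}$, let $F_\Gamma$ act as the identity on $\Gamma$ and as $F$ on the other uses. Then
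$$N_1^{\otimes l}=\bigoplus_\Gamma p_\Gamma F_\Gamma,\qquad p_\Gamma=q^{|\Gamma|}(1-q)^{l-|\Gamma|}.$$
In $(N_2^c)^{\otimes l}$, the branch with the identity on $\Gamma$ and $G$ elsewhere has weight $p'_\Gamma=a^{|\Gamma|}b^{l-|\Gamma|}$.

The condition $q\le q_k$ is equivalent to $q\le a\gamma_k$. In particular it gives $q\le a$. For $\Gamma\neq\emptyset$ we obtain
$$\frac{p'_\Gamma}{p_\Gamma}=\Big(\frac aq\Big)^{|\Gamma|}\Big(1-\frac1k\Big)^{l-|\Gamma|}\ge\frac{a\gamma_k}q\ge1. \tag{7}$$

As $q<q_k$, the number $\epsilon=a^{k-1}(a-q)$ is positive. The branch in which all $l$ uses are noiseless has surplus weight $a^l-q^l\ge\epsilon$. The wiretapper in state 2 can therefore convert her output into that of
$$\mathcal E_l=\bigoplus_{\Gamma\ne\emptyset}p_\Gamma F_\Gamma\ \oplus\ p_\emptyset\big(\epsilon\,\mathrm{id}\oplus(1-\epsilon)O\big).$$
She keeps the required weight of each branch, degrades $G$ to $F$, and erases everything else.

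Now choose
$$\delta=\frac1{2m},\qquad j=\Big\lceil\tfrac12\log\frac{2k}{\epsilon\delta^k}\Big\rceil .$$
Then $j\le m$ for large $m$. For all $l\le k$,
$$(1+4^{-j})^l-1\le2k\,4^{-j}\le\epsilon\delta^l.$$
Lemma 3 gives $\mathcal E_l\succeq N_1^{\otimes l}$. Apply Lemma 1 to the blocks of the partition, and then ordinary data processing. This proves (3).

A code with $J$ messages and error $\varepsilon$ satisfies $(1-\varepsilon)\log J\le1+\chi(U;B_1^n)$, by Fano's inequality and the Holevo bound. Hence $C_k=0$.

It remains to bound $Q_1$ from below. Let $\pi=\mathbb 1/d$. The output $F(\pi)$ has entropy $\log|\mathrm{Cl}|+m-j$. The joint state of this output and a purifying reference is a mixture, with weights $1-\delta$ and $\delta$, of states with entropies $\log|\mathrm{Cl}|+m+j$ and $\log|\mathrm{Cl}|+3m-j$. Mixing adds at most one bit, so
$$I_c(\pi,F)\ge-2j-2m\delta-1=-2j-2.$$
Since $2m=\log d$, we conclude that
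$$\min_tI_c(\pi,N_t)\ge q\log d-2j-2\ge q\log d-k\log\log d-\log(2k/\epsilon)-4 .$$

*5) Proof of (b) and (c)*

Take $j=0$ and $\delta=0$, so that $F=G$. Then $N_1$ is also degradable and $I_c(\rho,N_1)=qS(\rho)$. Hence $Q_1=Q=C_S=q\log d$.

By Lemma 2 and the bound $D(\rho\|\mathbb 1/n_l)\le\log(n_l\operatorname{tr}\rho^2)$, every state $\omega$ satisfies
$$D\big(G^{\otimes l}(\omega)\,\|\,\sigma^{\otimes l}\big)\le l. \tag{8}$$

Write the codewords as mixtures of block-product states, labeled by a classical variable $X$ that includes $U$. Call a block *good* if $\Gamma\ne\emptyset$ on it. Fix the branches of all blocks; they are independent of the input. Let $B'$ be the output of the good blocks and $B''$ that of the others.

Given $X$, the systems $UB'$ and $B''$ are in a product state. The chain rule and data processing give
$$\chi(U;B'B'')\le\chi(U;B')+I(UB';B'')\le\chi(U;B')+\chi(X;B''). \tag{9}$$
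By (8), the last term is at most $n$. By (7), the wiretapper in state 2 can simulate the channel that outputs the good blocks and erases the others. Averaging (9) over the branches yields
$$\chi(U;B_1^n)\le\chi(U;E_2^n)+n.$$
With Fano's inequality this proves (b).

For (c) take $k=1$, so that $a=(1-q)/2\le q$ and $b=0$. Split the identity branch of $N_1$ into a good part of weight $a$ and a bad part of weight $q-a$. The branch $G$ is also bad. The channel that outputs only the good uses is exactly $N_2^c$. The average of the last term in (9) is now at most $n(q-a)\log d+n$, and $q-a=(3q-1)/2$. ∎

**Remark 1.** If the sender knows $t$, she can use the two-part code of [5, Theorem 2]. She first announces $t$ and then uses a wiretap code for $N_t$. With computational basis states in both parts, (2) gives the rate $\min_tI_c(\pi,N_t)$. So in (a), either CSI or sufficiently entangled codewords give the rate $(q-o(1))\log d$.

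**Remark 2.** Inequality (3) holds for every ensemble, so it also holds conditionally on a public message from the sender. Forward public discussion therefore does not help $k$-block codewords in (a). Neither does CSI at the receiver.

## V. Secrecy Rates with Bounded Blocks

In this section we show that the examples are essentially the worst possible. Let $\mathcal N$ be as in Section II, and put
$$\Delta_k=5+2\log\big(1+k\log(d\,d_B)\big).$$

**Theorem 2.** Every finite compound channel satisfies the following bounds.

(a) $\displaystyle C_1\ge\frac{3Q_1-\log d}2-\frac12-\Delta_1$.

(b) $\displaystyle C_k\ge Q_1-\frac{\log(2d+2)}{2\sqrt k}-\frac{\Delta_k}k$ for every $k$. In particular, $C_S\ge Q_1$.

(c) If $Q_1\ge\frac5k\log d$, then $\displaystyle C_k\ge\frac{\log d}{3k^{3/2}}-6-\frac{4\Delta_k}k$.

*Proof.* Let $\rho$ attain $Q_1$. The ensembles below depend only on $\rho$. We may therefore estimate each state $t$ separately, and we omit the index $t$.

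*1) The information density*

Let $\rho_{BE}=W\rho W^*$. Measure the commuting observables $-\log\rho_B$ and $-\log\rho_E$ in this state. Let $Z$ be the first outcome minus the second. Then $\mathbb EZ=I_c(\rho,N)\ge Q_1$.

We claim that
$$\mathbb E\,2^{Z}\le d,\qquad\mathbb E\,2^{-Z}\le d. \tag{10}$$
Purify $\rho_{BE}$ by a system $R$ of dimension $d$. The operators $\rho_E$ and $\rho_{RB}$ act identically on the purification. Hence
$$\mathbb E2^Z=\operatorname{tr}\rho_{RB}\,\rho_B^{-1}\rho_{RB}.$$
This is at most $d$, because $\rho_{RB}\le d\,\mathbb 1_R\otimes\rho_B$. Exchanging $B$ and $E$ gives the second bound.

It follows that $\mathbb E2^{|Z|}\le2d$. The function $\log^2y$ is concave for $y\ge e$. Jensen's inequality, applied to $2^{|Z|}$ and to $2^{|Z|}+2$, gives
$$\mathbb E|Z|\le\log(2d),\qquad\mathbb EZ^2\le\log^2(2d+2). \tag{11}$$

Let $Z_B$ and $Z_E$ be the two outcomes for $\rho_{BE}^{\otimes k}$. Then $Z^{(k)}=Z_B-Z_E$ is a sum of $k$ independent copies of $Z$.

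*2) Gaussian ensembles*

Let $V=(\phi_1,\dots,\phi_L)$ consist of independent, centered, circular complex Gaussian vectors in $A^{\otimes k}$ with covariance $\rho^{\otimes k}$. Give the pair $(V,U)$, where $U\in\{1,\dots,L\}$, the density $\|\phi_U\|^2/L$ with respect to the Gaussian law times counting measure. The sender inputs $\phi_U/\|\phi_U\|$.

Let $s_L(B)$ be the entropy of the receiver's output conditioned on $V$. Its entropy conditioned on $(V,U)$ is $s_1(B)$. Hence
$$\chi(U;B^k|V)=s_L(B)-s_1(B),$$
and the same holds for $E$.

**Lemma 4.** We have
$$\big|s_L(B)-\mathbb E\min(Z_B,\,Z_E+\log L)\big|\le\Delta_k,$$
and the same bound with $B$ and $E$ exchanged.

*Proof of Lemma 4.* Put $r=\log L$ and
$$\Phi=L^{-1/2}\sum_uW^{\otimes k}\phi_u\otimes|u\rangle.$$
We regard $\Phi$ as a bipartite vector between $B^k$ and $E^k\otimes\mathbb C^L$. For an unnormalized vector with marginal $\tau$ on $B^k$ and $w=\operatorname{tr}\tau$, put
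$$\mathcal S=wS(\tau/w)=-\operatorname{tr}\tau\log\tau+w\log w.$$
Then $s_L(B)=\mathbb E\,\mathcal S(\Phi)$, where the expectation is over the Gaussian law.

Let $X=\lfloor Z_B\rfloor$ and $Y=\lfloor Z_E\rfloor$. Let $\Pi_x$ and $\Pi'_y$ be the corresponding spectral projectors on $B^k$ and $E^k$. Their ranks are at most $2^{x+1}$ and $2^{y+1}$. Put
$$\Phi_{xy}=(\Pi_x\otimes\Pi'_y\otimes\mathbb 1)\Phi,\qquad w_{xy}=\|\Phi_{xy}\|^2,\qquad p_{xy}=\mathbb Ew_{xy}=\Pr(X=x,Y=y).$$

A projective measurement on one side decomposes the marginal on the other side as a mixture. The entropy of a mixture lies between the average entropy and that average plus the entropy of the weights. Apply this to both measurements, and use the concavity of $H$. This gives
$$\sum_{x,y}\mathbb E\,\mathcal S(\Phi_{xy})\le s_L(B)\le\sum_{x,y}\mathbb E\,\mathcal S(\Phi_{xy})+H(X,Y). \tag{12}$$

The rank bounds give
$$\mathbb E\,\mathcal S(\Phi_{xy})\le p_{xy}\big(\min(x,y+r)+1\big).$$

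For a lower bound, let $\tau$ be the marginal of $\Phi_{xy}$ on $B^k$. The two mean marginals $\mu$ and $\mu'$ of $\Phi_{xy}$ have trace $p_{xy}$. Their norms are at most $2^{-x}$ and $2^{-y-r}$. Wick's formula gives
$$\mathbb E\operatorname{tr}\tau^2=\operatorname{tr}\mu^2+\operatorname{tr}\mu'^2\le2p_{xy}\,2^{-\min(x,y+r)}.$$
By Jensen's inequality,
$$\mathbb E\operatorname{tr}\tau\log\tau\le p_{xy}\log\frac{\mathbb E\operatorname{tr}\tau^2}{p_{xy}},\qquad\mathbb E\,w_{xy}\log w_{xy}\ge p_{xy}\log p_{xy}.$$
Therefore
$$\mathbb E\,\mathcal S(\Phi_{xy})\ge p_{xy}\big(\min(x,y+r)-1\big)+p_{xy}\log p_{xy}.$$

Insert both estimates into (12) and remove the rounding. The error is at most $2+H(X,Y)$.

A nonnegative integer variable with mean $M$ has entropy at most $\log(e(1+M))$. Both $\mathbb EX$ and $\mathbb EY$ are at most $k\log(d\,d_B)$. Hence $2+H(X,Y)\le\Delta_k$. The argument is symmetric in $B$ and $E$. ∎

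We may apply Fact 1 to these ensembles. By continuity of entropy, finite ensembles with rational probabilities approximate the finitely many Holevo quantities involved. To condition on $V$, take a sequence of values of $V$ with the correct frequencies, and use the product of the corresponding ensembles. Its states form a $k$-block family.

*3) Proof of (a) and (b)*

Take $L=1$ and let the Gaussian vector itself be the label $U$ of the ensemble. This is an ensemble of pure states with average $\rho^{\otimes k}$. By (2), we have $\chi(U;B^k)\ge kQ_1$. By Lemma 4,
$$\chi(U;E^k)=\mathbb EZ_E-s_1(E)\le\mathbb E\big(-Z^{(k)}\big)^++\Delta_k .$$

For $k=1$, (11) gives
$$\mathbb E(-Z)^+=\tfrac12(\mathbb E|Z|-\mathbb EZ)\le\tfrac12\big(\log(2d)-Q_1\big).$$
This proves (a).

For general $k$, since $\mathbb EZ\ge0$,
$$\mathbb E\big(-Z^{(k)}\big)^+\le\tfrac12\,\mathbb E\big|Z^{(k)}-\mathbb EZ^{(k)}\big|.$$
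Using (11) again, we get
$$\chi(U;E^k)\le\tfrac12\sqrt k\,\log(2d+2)+\Delta_k. \tag{13}$$
This proves (b).

*4) Proof of (c)*

Take $L=d$. Put $\ell=\log d$ and $h(z)=\min(z^+,\ell)$. Lemma 4 gives
$$\chi(U;B^k|V)\ge\mathbb E\,h(Z^{(k)})-2\Delta_k,\qquad\chi(U;E^k|V)\le\mathbb E\,h(-Z^{(k)})+2\Delta_k. \tag{14}$$

We first replace $Z$ by a bounded variable. By (10), both $\mathbb E(Z-\ell)^+$ and $\mathbb E(-Z-\ell)^+$ are at most $1/\ln2$. Let $\bar Z$ be $Z$ truncated to $[-\ell,\ell]$. Put
$$\zeta=\bar Z+\alpha(\ell-\bar Z),$$
with the least $\alpha\in[0,1]$ for which $\mathbb E\zeta\ge\mathbb EZ$. Such an $\alpha$ exists because $\mathbb EZ\le\ell$. Then $|\zeta|\le\ell$ and $\mathbb E(\zeta-Z)^+\le2/\ln2<3$.

Let $\Sigma$ be the sum of the $k$ corresponding copies of $\zeta$. The function $h$ is nondecreasing and 1-Lipschitz. Replacing $Z^{(k)}$ by $\Sigma$ in (14) therefore costs at most $3k$ in each inequality.

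We claim that
$$\Pr(\Sigma>\ell)\ge\frac12+\frac1{6\sqrt k}. \tag{15}$$
Let $v^2\le k$ be the variance of $\Sigma/\ell$. By hypothesis, the mean of $\Sigma/\ell$ is at least 5. So it suffices to bound the probability of a deviation of 4 below the mean.

* If $v^2\le8$, Cantelli's inequality bounds this probability by $v^2/(v^2+16)\le1/3$.
* If $v^2>8$, we use the Berry–Esseen theorem, which holds with constant $1/2$ [14]. The centered summands of $\Sigma/\ell$ are bounded by 2, so the normal approximation has error at most $1/v$. By concavity on $[0,\sqrt2]$, the standard normal distribution function at $4/v$ is at least $1/2+1.19/v$. Hence $\Pr(\Sigma>\ell)\ge1/2+0.19/v$.

Both cases give (15). It follows that
$$\mathbb E\,h(\Sigma)\ge\ell\Big(\frac12+\frac1{6\sqrt k}\Big),\qquad\mathbb E\,h(-\Sigma)\le\ell\Big(\frac12-\frac1{6\sqrt k}\Big).$$
These bounds hold for every state $t$. Fact 1 now gives $kC_k\ge\ell/(3\sqrt k)-6k-4\Delta_k$. ∎

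Call a sequence of finite compound channels *regular* if $d\to\infty$ and $\log\log d_B=o(\log d)$. The number of states may vary arbitrarily along the sequence. For fixed $k$, a regular sequence has $\Delta_k=o(\log d)$. The examples of Theorem 1 are regular, so the two theorems give the following.

**Corollary 1.** Let $q_k^*$ be the supremum of all $q$ for which some regular sequence has $Q_1\ge q\log d$ and $C_k=0$. Then
$$q_1^*=\frac13,\qquad\frac1{2ek+1}\le q_k^*\le\frac5k\quad\text{for all }k.$$
Moreover, for $0<q\le1$, the smallest value of $\liminf C_1/\log d$ over regular sequences with $Q_1\ge q\log d$ is $\big(\frac{3q-1}2\big)^+$.

## VI. Entanglement Generation from Wiretap Codes

We now return to the question of [5]. Let
$$R_k=\frac1k\max\Big[\min_t\chi(U;B_t^k)-\max_t\chi(U;E_t^k)\Big],$$
where the maximum is over ensembles of orthonormal pure states on $A^{\otimes k}$. This is the entanglement generating rate given by [5, Theorem 3] when $k$ uses are treated as one letter.

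**Proposition 1.**

(a) Every finite compound channel satisfies $R_k\le C_k$. In particular, the channels of Theorem 1(a) have $R_1=\dots=R_k=0$, while $Q=(q-o(1))\log d$.

(b) Every finite compound channel satisfies
$$\sup_kR_k=\sup_n\tfrac1nQ_1(\mathcal N^{\otimes n})=Q.$$

*Proof.* Part (a) follows from Fact 1 and Theorem 1.

In (b), the second equality is Fact 2, and the inequality $R_k\le\frac1kQ_1(\mathcal N^{\otimes k})$ follows from (2). For the reverse inequality it suffices to show that $\sup_kR_k\ge Q_1$, since this can then be applied to each $\mathcal N^{\otimes n}$. As $R_k\ge0$, we may assume $Q_1>0$.

*1) Reduction to a normalized projector*

Let $\rho$ attain $Q_1$. Write $\rho^{\otimes s}=\sum_ip_i\pi_i$, where the $\pi_i$ are the normalized projectors onto its eigenspaces. There are at most $(s+1)^d$ of them. The bounds on the entropy of a mixture give, for every $t$,
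$$\sum_ip_iI_c(\pi_i,N_t^{\otimes s})\ge sQ_1-d\log(s+1).$$
Take a tensor product of the $\pi_i$ with frequencies close to the $p_i$. For any $0<\eta<Q_1$ and large $s$, this gives a normalized projector $\pi$ on some $A^{\otimes l}$ with
$$\min_tI_c(\pi,N_t^{\otimes l})\ge l(Q_1-\eta).$$

*2) Choice of the basis*

The Gaussian ensemble with covariance $\pi^{\otimes k}$ is the uniform ensemble of pure states on the support of $\pi^{\otimes k}$. The derivation of (13) uses only that the coherent information is nonnegative. Applied to $\mathcal N^{\otimes l}$ and $\pi$, it shows that this ensemble has $\chi(U;E_t^{lk})=o(k)$ for every $t$.

A Haar-random orthonormal basis of the support, taken with uniform weights, has the same Holevo quantities in expectation. Some basis therefore satisfies $\sum_t\chi(U;E_t^{lk})=o(k)$. By (2), it also satisfies $\chi(U;B_t^{lk})\ge lk(Q_1-\eta)$ for every $t$. Hence
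$$\liminf_{k\to\infty}R_{lk}\ge Q_1-\eta.\qquad∎$$

**Remark 3.** The code in [5, Theorem 3] starts from a wiretap code and replaces the mixture belonging to each message by a superposition. It generates entanglement at the rate of that wiretap code. If the wiretap code is a $k$-block code, this rate is at most $C_k$. Part (a) thus persists however the wiretap step is improved.

## VII. Further Notes

The proof of Proposition 1(b) works with the Stinespring dilation throughout. Together with [5, Theorem 3], it recovers the achievability part of the capacity formula of [3]. So the dilation itself is no obstacle. The loss in (1) comes from the product structure of the wiretap codewords. On regular sequences with $Q_1\ge q\log d$, Corollary 1 shows that blocks of size $\Theta(1/q)$ are sufficient for a positive secrecy rate and can be necessary.

Our results have three limitations.

1. For $k\ge2$, the upper bounds assume one partition for the whole code. We make no claim about mixtures over different partitions. For $k=1$ this restriction is vacuous.
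2. For $k\ge2$, we determine $q_k^*$ only up to a constant factor. The largest relative loss $(Q_1-C_k)/\log d$ on regular sequences is asymptotically $1/3$ for $k=1$. For general $k$ we know only that it lies between $q_k$ and $1/(2\sqrt k)$.
3. In Theorem 1(a), only $N_2$ is shown to be degradable. With two degradable members we prove $C_k\le1$, and we do not know whether $C_k=0$ is possible there with $Q>0$.
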